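# Joint Directions of Parameter Effects in Bayesian Networks, with an Application to Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a Bayesian network sometimes dictates whether a parameter change raises or lowers a posterior probability. Bolt, De Bock and Renooij identified such parameters and replaced their credal sets by single distributions. The other parameters have no fixed direction, but their directions are not independent. In this paper we determine all sign patterns that a list of parameter changes can jointly have on a given graph. For a single hypothesis variable we cover all parameters. For several hypothesis variables we cover a class of *plain* changes, which includes all changes for observed variables and for variables without observed descendants. The resulting guarantees hold for any numbers of values, and they are complete if unobserved variables may receive polynomially many additional values. For plain changes, the patterns can be recognised in polynomial time and listed with polynomial delay. Recognition becomes NP-hard if other changes are admitted, or if the numbers of values are prescribed. For credal sets that are covered by these results and are, for example, binary or interval-valued, inference needs only one combination of extreme points per pattern.

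## 1 INTRODUCTION

A Bayesian network [13] describes a joint distribution by an acyclic directed graph and a large number of parameters, few of which are known precisely. Sensitivity analysis asks how an output $\Pr(\mathbf h\mid\mathbf e)$ responds when one or more of these parameters are changed [5]. A credal network [7] lets every local distribution range over a set and asks for the extreme values of the output. The number of combinations of extreme points to be examined then grows exponentially with the number of local sets.

Several results reduce this number in advance. Da Rocha and Cozman [14] showed that two extreme points suffice for each credal set of an observed leaf. Bolt, De Bock and Renooij [2, Theorem 1] proved that the output is monotone, in a known direction, in certain parameters of observed variables and of binary hypothesis variables. For these parameters a single extreme point suffices. Bolt and Renooij [3] subsequently enlarged the classes of parameters whose direction follows from the graph. Both papers assign directions to parameters one at a time, so a parameter that can act in either direction still doubles the number of combinations.

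In this paper we describe the possible directions of many parameters *jointly*. From the graph, the query and a list of $n$ elementary changes, called shifts, we construct a set $\Sigma\subseteq\{-1,+1\}^n$ with two properties:

- in every network on the graph, the directions of the shifts conform to a member of $\Sigma$;
- every member of $\Sigma$ occurs in some network on the graph, if unobserved variables may be given additional values.

Theorem 1 establishes this for arbitrary queries and plain shifts, and Theorem 2 for a single hypothesis variable and arbitrary shifts. Non-plain shifts for several hypothesis variables are not covered. The theorem of [2] is an instance of Theorem 1 with $|\Sigma|=1$. The gain can be large even when no individual direction is fixed: in an example of Section 4.3, $2^{40}$ combinations reduce to 104.

Our approach turns inequalities between products of probabilities into linear inequalities between exponents. This idea is known as tropicalisation. It was applied to graphical models by Pachter and Sturmfels [12], and to inequalities between graph densities by Blekherman et al. [1]. That several local distributions can share their optimal choice is familiar from the removal of non-requisite arcs in influence diagrams [10]. Our contribution is the exact set of relations between parameter effects, together with an algorithm for it.

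Section 2 fixes the notation. Section 3 derives the sign patterns and studies their computation. Section 4 applies them to credal networks, and Section 5 concludes.

## 2 NOTATION

The variables $\mathbf V$ are the nodes of an acyclic directed graph $G$. Each has a finite set of at least two values. The set $\mathbf V$ is partitioned into hypothesis variables $\mathbf H\neq\emptyset$, evidence variables $\mathbf E$ and remaining variables $\mathbf R$. The output of interest is $f=\Pr(\mathbf h\mid\mathbf e)$.

We use $a,b,c$ for partial value assignments and $\pi$ for an assignment to the parents of a variable. As in [2], $a\sim b$ means that $a$ and $b$ agree on their shared variables. We write $a\subseteq b$ if $b$ extends $a$, and $K-X$ for $K\setminus\{X\}$. The word *increasing* is used in the weak sense.

## 3 JOINT SENSITIVITY PROPERTIES OF BAYESIAN NETWORKS

We first express the direction of a parameter change by a linear form. We then determine the constraints on the arguments of these forms, and show that there are no others.

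### 3.1 Preliminaries

A *shift* $s=(X,\pi,v,w)$ consists of a variable, an assignment to its parents, and two of its values $v\ne w$. Applying it by an amount $x$ adds $x$ to $\Pr(v\mid\pi)$ and subtracts $x$ from $\Pr(w\mid\pi)$. Every change of a local distribution is a combination of shifts. We write $\partial_s$ for the derivative of $f$ at $x=0$. Since $f$ is a quotient of two affine functions of $x$, applying $s$ does not alter the sign of $\partial_s$. Interchanging $v$ and $w$ negates $\partial_s$, so we assume that $w$ is not the value given to $X$ by $\mathbf e$ or $\mathbf h$.

A *network on $G$* is a Bayesian network with graph $G$ and $\Pr(\mathbf e)>0$, whose value sets contain the values mentioned in the query and the shifts. It is *positive* if all its parameters are.

Let $\mathbf U$ be the set of unobserved variables with a descendant in $\mathbf E$, and let $\mathbf L$ be the set of the other unobserved variables. We prune the network in four steps.

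1. Delete the arcs leaving $\mathbf E$, keeping the local distributions with $\pi\sim\mathbf e$.
2. Delete the arcs from $\mathbf H$ to $\mathbf L$, keeping for the variables in $\mathbf L$ the local distributions with $\pi\sim\mathbf h$.
3. Repeatedly delete childless variables of $\mathbf R$.
4. Delete the connected components that contain no hypothesis variable.

Steps 1 and 3 are standard and preserve $\Pr(\mathbf{he})$ and $\Pr(\mathbf e)$. So does Step 2, because $\Pr(\mathbf e)$ involves no distribution of $\mathbf L$, and $\Pr(\mathbf{he})$ involves only those with $\pi\sim\mathbf h$. Step 4 divides both probabilities by the same factor. The discarded distributions thus have no effect on $f$, and every specification of the pruned graph arises from one of the original graph. From now on, all symbols refer to the pruned graph.

The variables in $\mathbf E\cup(\mathbf H\cap\mathbf L)$ are now leaves, and we call them *terminal*. For a terminal variable, only the probability of the value prescribed by $\mathbf e$ or $\mathbf h$ enters $f$. We therefore merge its other values and treat it as binary.

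Let $\mathbf W$ be the set of non-terminal variables, and let $\mathbf T=\mathbf U\cup\mathbf E$. The parents of variables in $\mathbf T$ lie in $\mathbf U$. Every variable in $\mathbf U$ has a directed path within $\mathbf T$ to $\mathbf E$, and every variable in $\mathbf L$ has one within $\mathbf L$ to a terminal variable. Assignments $a,b,c$ will concern variables of $\mathbf W$ only. By $a^+$ we denote the extension of $a$ that gives every unassigned variable of $\mathbf H\cap\mathbf W$ its value in $\mathbf h$.

The *scope* $F_X$ of a node $X$ consists of its parents, together with $X$ itself if $X\in\mathbf W$. The parameters of $X$ define a function $\psi_X=\Pr(v\mid\pi)$ on the assignments to $F_X$, where $v$ is the prescribed value if $X$ is terminal. For $K\subseteq\mathbf V$, let $F_K=\bigcup_{X\in K}F_X$ and

$$Z_K(a)=\sum_{c\sim a}\ \prod_{X\in K}\psi_X(c),$$

where $c$ ranges over the full assignments to $F_K$. Then $\Pr(a\,\mathbf e)=Z_{\mathbf T}(a)$ if $a$ assigns only variables of $\mathbf U$, and $\Pr(a\,\mathbf{he})=Z_{\mathbf V}(a^+)$ if $a\sim\mathbf h$.

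### 3.2 Categories of shifts

Table 1 divides the shifts into seven categories. We call the shifts in S1–S6 *plain*. For the moment, the symbol $[K,a]$ stands for $\log Z_K(a)$. For $a\sim\mathbf h$ we abbreviate

$$\ell(a)=[\mathbf V,a^+]-[\mathbf T,a]-[\mathbf V,\emptyset^+]+[\mathbf T,\emptyset].$$

Condition $(*)$ in the table says that $\mathbf E\cup(\mathbf H\cap F_X)$ d-separates the parents of $X$ in $\mathbf R$ from $\mathbf H\setminus F_X$. It holds trivially if either of the latter two sets is empty. The fixed signs in S1, S3 and S6 are guarantees of the kind studied in [2, 3].

**Table 1:** Categories of shifts $s=(X,\pi,v,w)$.

| Category | Condition | $\lambda_s$ |
|---|---|---|
| S1 | $X\in\mathbf E$, $\pi\nsim\mathbf h$ | $-1$ |
| S2 | $X\in\mathbf E$, $\pi\sim\mathbf h$ | $\ell(\pi)$ |
| S3 | $X\in\mathbf L\cap\mathbf H$ | $1$ |
| S4 | $X\in\mathbf L\cap\mathbf R$ | $[\mathbf V-X,(v\pi)^+]-[\mathbf V-X,(w\pi)^+]$ |
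| S5 | $X\in\mathbf U$, $v\pi\nsim\mathbf h$, $w\pi\nsim\mathbf h$ | $[\mathbf T-X,w\pi]-[\mathbf T-X,v\pi]$ |
| S6 | $X\in\mathbf U\cap\mathbf H$, $v\pi\sim\mathbf h$, and $(*)$ | $1$ |
| S7 | any other shift of $X\in\mathbf U$ | see Section 3.4 |

**Proposition 1** *Consider a positive network, and let $d(a)=\Pr(\mathbf h\mid a\,\mathbf e)-f$. Then*

$$\Pr(\mathbf e)\,\partial_s=\begin{cases}Z_{\mathbf T-X}(\pi)\,d(\pi)&\text{if }X\in\mathbf E,\\ Z_{\mathbf T-X}(v\pi)\,d(v\pi)-Z_{\mathbf T-X}(w\pi)\,d(w\pi)&\text{if }X\in\mathbf U.\end{cases}\tag{1}$$

*If $s$ is plain, then $\partial_s$ has the same sign as $\lambda_s$.*

**Proof.** Let $X\in\mathbf U$. Every term of $Z_{\mathbf T}(\emptyset)$ and of $Z_{\mathbf V}(\emptyset^+)$ contains exactly one parameter of $X$. The partial derivatives of these sums with respect to $\Pr(v\mid\pi)$ are therefore $Z_{\mathbf T-X}(v\pi)$ and $Z_{\mathbf T-X}(v\pi)\Pr(\mathbf h\mid v\pi\,\mathbf e)$. The quotient rule gives (1). For $X\in\mathbf E$ the argument is the same, except that $\Pr(w\mid\pi)$ does not occur.

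We have $d(a)=-f<0$ whenever $a\nsim\mathbf h$, which settles S1 and S5. For S2, note that $\ell(\pi)=\log(\Pr(\mathbf h\mid\pi\,\mathbf e)/f)$. For S6, let $\mathbf h'$ be the restriction of $\mathbf h$ to $F_X$. By $(*)$, $\Pr(\mathbf h\mid v\pi\,\mathbf e)=\Pr(\mathbf h\mid\mathbf h'\mathbf e)\ge f$, so $d(v\pi)\ge0>d(w\pi)$. For S3 and S4, $\Pr(\mathbf e)$ is constant, and the claim follows by differentiating $Z_{\mathbf V}(\emptyset^+)$. □

### 3.3 Joint effects of plain shifts

Fix a list of shifts $s_1,\dots,s_n$, and write $\partial_i$ and $\lambda_i$ for $\partial_{s_i}$ and $\lambda_{s_i}$. A pair $(K,a)$ is *relevant* if $[K,a]$ occurs in some $\lambda_i$. The directions of the shifts are related because the sums $Z_K(a)$ share factors, which we now make explicit.

Given $K$ and $a$, join two nodes of $K$ if their scopes share a variable that $a$ leaves unassigned. A *piece* is a pair $p=(C,b)$, where $C$ is a resulting connected component and $b$ is the restriction of $a$ to $F_C$. The set of these pieces is denoted by $P(K,a)$. By distributivity,

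$$Z_K(a)=\prod_{(C,b)\in P(K,a)}Z_C(b).\tag{2}$$

The *interior* $\operatorname{int}p$ consists of the variables of $F_C$ that $b$ leaves unassigned. A piece is *open* if its interior contains a hypothesis variable, and *closed* otherwise. All pieces in $P(K,a^+)$ are closed.

Let $\mathcal P$ be the union of $P(K,a)$ and $P(K,a^+)$ over the relevant pairs, and let $m=|\mathcal P|=O(n|\mathbf V|)$. We introduce a real unknown $y_p$ for each $p\in\mathcal P$, and put $y_p=0$ for all other pieces. From now on, $[K,a]$ denotes the linear form

$$[K,a]=\sum_{p\in P(K,a^+)}y_p+\sum_{p\in P(K,a),\ p\text{ open}}y_p .$$

A piece $q=(D,b')$ lies *below* $p=(C,b)$ if $q\in P(C,c)$ for some $c$ with $b\subseteq c\subseteq b^+$. Whether $q\in P(C,c)$ depends only on the restriction of $c$ to $F_D$, so it suffices to test $c=b\cup b'$. A *packing* of $p$ is a possibly empty set of open pieces of $\mathcal P$ that lie below $p$ and have pairwise disjoint node sets.

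**Definition 1 (Sign patterns)** *The cone $\mathcal K$ consists of all $y\in\mathbb R^{\mathcal P}$ such that*

$$y_p\ge\sum_{q\in J}y_q\quad\text{for every open }p\in\mathcal P\text{ and every packing }J\text{ of }p.\tag{3}$$

*For plain shifts, $\Sigma$ is the set of vectors $(\operatorname{sign}\lambda_1(y),\dots,\operatorname{sign}\lambda_n(y))$ with $y\in\mathcal K$ that have no zero entry.*

For example, let $H_1,H_2,H_3$ be children of a root $R$. Let $E_1$, $E_2$ and $E_3$ have parent sets $\{R,H_1\}$, $\{R,H_1,H_2\}$ and $\{H_3\}$. The shifts that raise $\Pr(e_1\mid rh_1)$ and $\Pr(e_2\mid rh_1h_2)$ have the forms $y_o-y_p-y_q$ and $y_o-y_q$. Here $o=(\mathbf V,\emptyset)$, $p=(\{H_2,E_2\},rh_1)$ and $q=(\{H_3,E_3\},r)$. Neither form has a fixed sign, but $y_p\ge0$ excludes the pattern $(+1,-1)$.

Our next proposition shows that every positive network gives a point of the cone.

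**Proposition 2** *(a) For every positive network there is a $y\in\mathcal K$ with $[K,a]=\log Z_K(a)$ for all relevant pairs. (b) The cone $\mathcal K$ has non-empty interior, and no plain shift has $\lambda_s$ identically zero.*

**Proof.** (a) For $p=(C,b)\in\mathcal P$, let $y_p=\log Z_C(b)$ if $p$ is closed, and $y_p=\log(Z_C(b)/Z_C(b^+))$ if $p$ is open. Applying (2) to $a$ and to $a^+$ gives $[K,a]=\log Z_K(a)$.

Let $J$ be a packing of $p=(C,b)$, and let $c$ be the union of $b$ and the assignments of the pieces in $J$. Then $b\subseteq c\subseteq b^+$. An interior variable of $(D,b')\in J$ occurs in no scope of $C\setminus D$, so $c$ leaves it unassigned. Hence $J\subseteq P(C,c)$. Moreover,

$$\frac{Z_C(b)}{Z_C(b^+)}\ \ge\ \frac{Z_C(c)}{Z_C(b^+)}=\prod_{(D,b')\in P(C,c)}\frac{Z_D(b')}{Z_D(b'^+)} .$$

Every factor on the right is at least 1, and (3) follows.

(b) The members of a packing of $p$ have disjoint interiors contained in $\operatorname{int}p$. These are proper subsets unless the packing is $\{p\}$. So $y_p=|\operatorname{int}p|^2$ satisfies all non-trivial inequalities (3) strictly.

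In S4 and S5, the closed pieces that contain a given child of $X$ assign different values to $X$ in the two brackets, so they do not cancel. For S5 we choose this child in $\mathbf T$.

In S2, Step 4 of the pruning ensures that $\pi\ne\emptyset$. Let $(C,\emptyset)\in P(\mathbf T,\emptyset)$ be the piece that contains $X$. If it is open, it occurs in $\ell(\pi)$ only through $[\mathbf T,\emptyset]$. Otherwise, again by Step 4, some arc leads from $C$ to $\mathbf L$. The piece of $P(\mathbf V,\emptyset^+)$ that contains $X$ then meets $\mathbf L$ and has the parents of $X$ in its interior. It therefore occurs only through $[\mathbf V,\emptyset^+]$. □

The main step is the converse: every point of the cone is realised asymptotically. Call an original value of a variable in $\mathbf W$ *rare* unless it is the value given to that variable by $\mathbf h$. Let $r_K(a)$ be the number of variables in $K$ to which $a$ assigns a rare value. We write $A\asymp B$ if $A/B$ lies between two positive constants that do not depend on $y$ or $t$.

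**Proposition 3** *Any given value sets can be enlarged, by at most $(m+1)^2+1$ values for each variable in $\mathbf W$, so that the following holds. Let $N>0$ and $t>1$. There is a $\gamma>0$ and, for each $y\in\mathcal K$ with $y\ge0$ and $\sum_py_p\le N$, a network $\mathcal B(y,t)$ on $G$, continuous in $y$, in which all relevant pairs satisfy*

$$Z_K(a)\asymp\gamma^{|K|}\,t^{[K,a]-Nr_K(a)}.\tag{4}$$

**Proof.** We first construct unnormalised functions $\psi_X$ that satisfy (4) with $\gamma=1$.

*The construction.* We use two layers. The family $\mathcal Q_1$ of layer 1 consists of the closed pieces of $\mathcal P$, and the family $\mathcal Q_2$ of layer 2 of the open ones. Every variable in $\mathbf W$ receives as new values the pairs of *labels* in $(\mathcal Q_1\cup\{0\})\times(\mathcal Q_2\cup\{0\})$. Layer $i$ sees an original value as it is, and a new value as its $i$-th label. There is one exception: layer 1 sees every new value of a hypothesis variable as that variable's value in $\mathbf h$.

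Mark one node in every piece of $\mathcal P$, choosing a node of $\mathbf L$ if the piece has one. Let $\omega_{q,X}=t^{y_q}$ if $X$ is the marked node of $q$, and $\omega_{q,X}=1$ otherwise.

Given what a layer sees on $F_X$, we say that $X$ *matches* $0$ if all labels seen are $0$. It *matches* $q=(D,b')$ if $X\in D$, the variables of $F_X\cap\operatorname{int}q$ show the label $q$, and the other variables of $F_X$ show their values in $b'$. Define

$$\varphi^i_X=\mathbf 1[X\text{ matches }0]+\sum_{q\in\mathcal Q_i}\omega_{q,X}\,\mathbf 1[X\text{ matches }q],\qquad \psi_X=\rho_X\,\varphi^1_X\,\varphi^2_X .$$

Here $\rho_X=t^{-N}$ if $X\in\mathbf W$ has a rare value, and $\rho_X=1$ otherwise. Note that $\psi_X>0$ on assignments of original values.

*The sum over one piece.* Let $K\in\{\mathbf T,\mathbf V\}$. Suppose that layer $i$ sees the original values $c$, and labels on the rest of $F_K$. For $p=(C,b)\in P(K,c)$, let $S(p)$ be the sum of $\prod_{X\in C}\varphi^i_X$ over all labellings of $\operatorname{int}p$. We claim that

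$$S(p)\asymp t^{y_p}\ \text{ if }p\in\mathcal Q_i,\qquad S(p)\asymp1\ \text{ otherwise}.\tag{5}$$

Expand the product, so that every node selects a symbol in $\mathcal Q_i\cup\{0\}$ that it matches. A node with a labelled variable in its scope can only select that variable's label. Since $C$ is connected through labelled variables, all nodes select the same symbol, and this symbol determines the labelling.

The symbol $0$ contributes 1. A symbol $q=(D,b')$ contributes only if $C\subseteq D$ and the restriction of $b'$ to $F_C$ is $b$. We distinguish two cases.

- If $D\subseteq K$, then $q=p$. Otherwise, $D$ being connected through $\operatorname{int}q$, a node of $C$ would share a variable of $F_C\cap\operatorname{int}q=\operatorname{int}p$ with a node of $K\setminus C$. The symbol $p$, if it is in $\mathcal Q_i$, contributes $t^{y_p}$.
- If $D\not\subseteq K$, then $K=\mathbf T$ and the marked node of $q$ is outside $C$. So $q$ contributes at most 1.

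As $y_p\ge0$, this proves (5).

*The full sum.* Let $K\in\{\mathbf T,\mathbf V\}$, and let $a$ be an assignment of original values in $F_K$ such that the open pieces of $P(K,a)$ are in $\mathcal P$. Group the terms of $Z_K(a)$ by the assignment $c\supseteq a$ formed by their original values. Layer 1 then sees $c^+$, layer 2 sees $c$, and the labels of the two layers are summed independently. The unused first labels of hypothesis variables give a bounded factor. By (5), and because $F_K\subseteq K$, the group of $c$ contributes an amount $\asymp t^{[K,c]-Nr_K(c)}$.

We show that $c=a$ has the largest exponent. If $r_K(c)>r_K(a)$, this follows from $[K,c]\le N$ and $[K,a]\ge0$. Otherwise $a\subseteq c\subseteq a^+$, and hence $c^+=a^+$. Every open piece of $P(K,c)$ lies below the open piece $p\in P(K,a)$ that contains its nodes. For each such $p$, those that belong to $\mathcal P$ form a packing of $p$. So (3) gives

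$$[K,c]\le[K,a]\qquad\text{for }a\subseteq c\subseteq a^+.\tag{6}$$

This proves (4) for $K\in\{\mathbf T,\mathbf V\}$.

The other relevant pairs have the form $(K-X,a)$, where $a$ assigns all of $F_X$. Then $X$ forms a closed piece $p$ of $P(K,a)$ by itself, and $\psi_X(a)\asymp\rho_Xt^{y_p}$ by (5). Dividing $Z_K(a)$ by $\psi_X(a)$ gives (4) for these pairs as well.

*Normalisation.* Give every variable in $\mathbf W$ one more value $\bot$. If $\pi$ does not contain $\bot$, let $\Pr(v\mid\pi)=\gamma\psi_X$ for $v\neq\bot$, and give the remaining mass to $\bot$. If $\pi$ contains $\bot$, give all mass to $\bot$. For a terminal variable, the non-prescribed value plays the part of $\bot$. Since $\psi_X\le(1+mt^N)^2$, a single small $\gamma$ yields distributions for all $y$.

A value $\bot$ propagates along directed paths to the terminal variables. Assignments that contain it thus contribute nothing to $Z_{\mathbf T}$ or $Z_{\mathbf V}$. Hence these sums, and their quotients $Z_{K-X}(a)=Z_K(a)/\psi_X(a)$, are merely multiplied by the stated power of $\gamma$. □

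Together, the three propositions determine the joint effects of plain shifts.

**Theorem 1** *Consider a graph $G$, an output $\Pr(\mathbf h\mid\mathbf e)$ and plain shifts $s_1,\dots,s_n$. Then $\Sigma\neq\emptyset$, and the following statements hold.*

*(a) For every network on $G$, whatever its value sets and parameters, there is a $\sigma\in\Sigma$ with $\sigma_i\partial_i\ge0$ for all $i$.*

*(b) Any given value sets can be enlarged, by at most $(m+1)^2+1$ values per non-terminal variable, so that for every $\sigma\in\Sigma$ some positive network on $G$ has $\sigma_i\partial_i>0$ for all $i$.*

**Proof.** By Proposition 2(b) and convexity, the points at which no $\lambda_i$ vanishes are dense in $\mathcal K$. In particular, $\Sigma\ne\emptyset$.

(a) For a positive network, Propositions 1 and 2(a) give a $y\in\mathcal K$ with $\operatorname{sign}\partial_i=\operatorname{sign}\lambda_i(y)$ for all $i$. A nearby point of $\mathcal K$ at which no form vanishes provides $\sigma$. Any other network is a limit of positive ones, and $\Sigma$ is finite.

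(b) Let $y\in\mathcal K$ have pattern $\sigma$. Adding $\kappa|C|$ to the coordinate of every closed piece $(C,b)$ preserves $\mathcal K$. It adds $\kappa|K|$ to each relevant $[K,a]$, and so changes no $\lambda_i$. We may therefore assume that $y\ge0$.

Each non-constant $\lambda_i$ in Table 1 stands for the logarithm of a quotient of products of sums $Z_K(a)$. When (4) is substituted, the powers of $\gamma$ and of $t^{-N}$ cancel. In $\mathcal B(y,t)$, this quotient is thus $\asymp t^{\lambda_i(y)}$. For large $t$ it exceeds 1 if $\sigma_i=+1$, and is less than 1 if $\sigma_i=-1$. These strict inequalities persist in a nearby positive network, to which Proposition 1 applies. □

### 3.4 All shifts for a single hypothesis variable

For a shift in S7, Equation (1) does not reduce to a comparison of two products of probabilities. If $\mathbf H=\{H\}$, as we assume in this subsection, we can nevertheless determine all patterns. The reason is that the deviations $d(a)$ then behave as free unknowns.

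Shifts in S7 now have $X\in\mathbf R$ and $\pi\sim\mathbf h$. Let $\mathcal A$ consist of the assignments $\pi$ of the listed shifts in S2, and the assignments $v\pi$ and $w\pi$ of those in S7. We also count as relevant the pairs that occur in $\ell(a)$ for $a\in\mathcal A$, and the pairs in (7) below.

Let $a\in\mathcal A\cup\{\emptyset\}$ leave $H$ unassigned, and let $p(a)=(C,b)$ be the piece of $P(\mathbf V,a)$ that contains the node $H$. There are two cases.

- If $H\in\mathbf U$, then $\mathbf V=\mathbf T$ and $p(a)$ is the only open piece of $P(\mathbf T,a)$. So $[\mathbf V,a^+]-[\mathbf T,a]=-y_{p(a)}$. No open piece lies below another one, so (3) only requires the open coordinates to be non-negative.
- If $H\in\mathbf L$, there are no open pieces, and $\mathbf L\subseteq C$. So $[\mathbf V,a^+]-[\mathbf T,a]=y_{p(a)}-[C\cap\mathbf T,b]$.

In both cases $\Pr(\mathbf h\mid a\,\mathbf e)=Z_C(b^+)/Z_{C\cap\mathbf T}(b)$ by (2). Thus $d(a)$ and $\ell(a)$ depend on $a$ only through $p=p(a)$, and we write $\ell_p$ for $\ell(a)$.

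Let $\mathcal P_H$ be the set of these pieces $p(a)$ with $a\in\mathcal A$. The pruned graph is connected, so $p(\emptyset)=(\mathbf V,\emptyset)$ is not in $\mathcal P_H$. For $p\in\mathcal P_H$, the form $\ell_p$ therefore contains $y_p$ with coefficient $\pm1$, and no other coordinate from $\mathcal P_H$.

We introduce a real unknown $d_p$ for each $p\in\mathcal P_H$. For $a\in\mathcal A$, put $d_a=1$ if $a$ assigns $H$, and $d_a=d_{p(a)}$ otherwise. We retain Table 1, except that

$$\lambda_s=d_\pi\ \text{ in S2},\qquad \lambda_s=\exp([\mathbf T-X,v\pi])\,d_{v\pi}-\exp([\mathbf T-X,w\pi])\,d_{w\pi}\ \text{ in S7}.\tag{7}$$

Let $\Sigma$ now be the set of sign vectors without zeros that $(\lambda_1,\dots,\lambda_n)$ attains on $\mathcal K\times\mathbb R^{\mathcal P_H}$. The next theorem implies that this agrees with Definition 1 if all shifts are plain.

**Theorem 2** *For a single hypothesis variable, the conclusions of Theorem 1 hold for every list of shifts.*

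**Proof.** Each $\lambda_i$ is real-analytic and not identically zero; for S7 this follows as for S5 in Proposition 2(b). So the points at which none of them vanishes are dense, and $\Sigma\ne\emptyset$. Part (a) follows as before from Propositions 1 and 2(a), with $d_{p(a)}=d(a)$.

For (b), let $(y,d)$ have pattern $\sigma$. We may assume that no $d_p$ is zero. We first arrange that $\ell_p(y)=0$ for all $p\in\mathcal P_H$, without changing any $\lambda_i$.

- If $H\in\mathbf U$, multiply each $d_p$ by $\exp(y_p-1)$, and then set all open coordinates to 1. This preserves the expressions for S7 and the signs for S2. The forms for S5 contain no open coordinate, because their assignments give a value to $H$.
- If $H\in\mathbf L$, solve $\ell_p=0$ for $y_p$. The pieces in $\mathcal P_H$ contain all of $\mathbf L$, so their coordinates occur in no $\lambda_i$.

Thus the pattern is still $\sigma$. As in the proof of Theorem 1, we can also make all closed coordinates at least 1. Write $d_p=\tau_p\exp(\nu_p)$ with $\tau_p=\pm1$.

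For $z$ in the cube $I=[-\delta,\delta]^{\mathcal P_H}$, let $y(z)$ be obtained from $y$ by changing the coordinates in $\mathcal P_H$ so that $\ell_p(y(z))=z_p$. Choose $\delta>0$ so small that, throughout $I$, we have $y(z)\in\mathcal K$ and $y(z)\ge0$, and $(y(z),d)$ has pattern $\sigma$. Fix an $N$ that serves for all $y(z)$ in Proposition 3.

In the network $\mathcal B(y(z),t)$, let

$$\Phi_t(z)_{p(a)}=\log_t\big(\Pr(\mathbf h\mid a\,\mathbf e)/f\big).$$

The map $\Phi_t$ is continuous. By (4), $\|\Phi_t(z)-z\|_\infty\le\delta/2$ on $I$ for large $t$. For such a $t$, choose $\varepsilon>0$ so small that $z^*_p=\log_t(1+\varepsilon\tau_pt^{\nu_p})$ is defined and satisfies $|z_p^*|\le\delta/2$ for all $p$. Then $z\mapsto z-\Phi_t(z)+z^*$ maps $I$ into itself. By Brouwer's theorem it has a fixed point $z$, and there $\Phi_t(z)=z^*$. In the corresponding network we have, exactly,

$$d(a)=\varepsilon f\,\tau_{p(a)}\,t^{\nu_{p(a)}}$$

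for all $a\in\mathcal A$ that leave $H$ unassigned. For the other $a\in\mathcal A$ we have $d(a)=1-f>0$. This gives the required signs in S2.

For a shift in S7 with $H$ unassigned, let $p=p(v\pi)$ and $q=p(w\pi)$. By (4), the two terms in (1) are

$$\tau_p\,t^{[\mathbf T-X,v\pi]+\nu_p}\quad\text{and}\quad\tau_q\,t^{[\mathbf T-X,w\pi]+\nu_q},$$

up to a common positive factor and factors $\asymp1$. If $\tau_p\ne\tau_q$, their difference and $\lambda_s$ both have sign $\tau_p$. If $\tau_p=\tau_q$, the difference of the exponents is bounded away from zero on $I$. The larger exponent then decides both signs once $t$ is large. If $\pi$ assigns $H$, the same argument applies with $\tau=1$ and $\nu=0$.

Categories S4 and S5, and the passage to a positive network, are handled as in Theorem 1. □

### 3.5 Computing the patterns

There can be exponentially many inequalities (3). They have a compact description because the assignment of each open piece lies within a single scope.

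**Proposition 4** *For plain shifts, it can be decided in time polynomial in $n$ and the size of $G$ whether prescribed signs for some of the shifts extend to a member of $\Sigma$. Consequently, $\Sigma$ can be listed with polynomial delay.*

**Proof.** Join two open pieces of $\mathcal P$ if their node sets intersect. We show that the resulting graph is chordal.

By Table 1, every open piece $p=(C,b)$ of $\mathcal P$ belongs to some $P(\mathbf T,a)$, where $a$ assigns only variables in the scope of one node $X_p\in\mathbf T$. Let $q=(D,b')$ be a neighbour of $p$ with $D\not\subseteq C$. Since $D$ is connected, some variable $Y\in\operatorname{int}q$ is shared by a node of $D\cap C$ and a node of $D\setminus C$. As $C$ is a component, $a$ assigns $Y$. Hence $Y\in F_{X_p}$, which implies $X_p\in D$.

In a chordless cycle of length at least four through $p$, both neighbours of $p$ meet a node set that is disjoint from $C$. Both therefore contain $X_p$. They are then adjacent, which is a contradiction.

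We use two known facts. A chordal graph is perfect and has at most as many maximal cliques as vertices, and these can be listed in polynomial time [8]. In a perfect graph with vertex weights $y_q\ge0$, the maximum weight of a stable set equals the minimum of $\sum_Q\xi_Q$, over weights $\xi_Q\ge0$ on the maximal cliques with $\sum_{Q\ni q}\xi_Q\ge y_q$ for all $q$ [9].

The packings of $p$ are the stable sets of the chordal subgraph induced by the open pieces below $p$. Hence $y\in\mathcal K$ if and only if its open coordinates are non-negative and, for each open $p$, this subgraph has such clique weights of total at most $y_p$. This is a linear system of polynomial size. By homogeneity, a prescribed sign of a non-constant form can be imposed as $\sigma_i\lambda_i(y)\ge1$. Any solution can be perturbed within $\mathcal K$ so that no form vanishes. Linear programming thus decides the question. Fixing the signs one at a time, and exploring only feasible branches, lists $\Sigma$. □

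Unless P = NP, neither the restriction to plain shifts nor the freedom to add values can be removed from this result.

**Proposition 5** *(a) For a single hypothesis variable and arbitrary shifts, deciding membership of $\Sigma$ is NP-complete. (b) For prescribed value sets, deciding whether given plain shifts can all have a positive derivative is NP-hard. Both statements hold for graphs with four nodes.*

**Proof.** For membership of NP in (a), guess the signs $\tau_p$ of the $d_p$. The conditions then become linear in $y$ and $\nu_p=\log|d_p|$.

For hardness we use the NP-complete betweenness problem [11]. Given triples $(u_j,v_j,w_j)$, $j=1,\dots,k$, of distinct elements of a finite set, it asks for a linear order that places each $v_j$ between $u_j$ and $w_j$. Let the elements be the values of $X$, and let $X$ have a single parent $Y$ with values $0,\dots,k$. List the shifts $(X,j,u_j,v_j)$ and $(X,j,v_j,w_j)$ for all $j\ge1$.

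For (a), take the chain $H\to Y\to X\to E$, and let

$$g(v)=\Pr(e\mid v),\qquad\kappa_j=\big(\Pr(h,j)-f\Pr(j)\big)/\Pr(e).$$

For (b), take $Y\to X\to B\to H$ with an additional arc $Y\to H$, a binary $B$ and no evidence. The shifts are then in S4. Let

$$g(v)=\Pr(b\mid v),\qquad\kappa_j=\Pr(j)\big(\Pr(h\mid b,j)-\Pr(h\mid\bar b,j)\big).$$

In both graphs, the shift $(X,j,v,w)$ has derivative $\kappa_j(g(v)-g(w))$. If all listed derivatives are positive, any order that sorts $g$ solves the instance.

Conversely, given a solution, choose $g$ strictly increasing along it. It remains to give each $\kappa_j$ a prescribed sign $\tau_j$. In (b) this is immediate. In (a), let $H$ be binary and uniform, and let all distributions of $X$ be uniform, so that $f=1/2$. Take $\Pr(j\mid h)=(2+\tau_j)/(4k)$ and $\Pr(j\mid\bar h)=(2-\tau_j)/(4k)$ for $j\ge1$, with the remaining mass on $0$. □

### 3.6 Monotone sensitivity functions and other special cases

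Call a list of shifts *covered* if Theorem 1 or Theorem 2 applies to it. If $\mathbf U\cap\mathbf R=\emptyset$, all shifts are plain. Every list is therefore covered for classifiers with full evidence, with any number of class variables, any numbers of values and any arcs between them. The same holds for queries in which no unobserved variable has an observed descendant.

To pass from derivatives to finite changes, we need to break ties. We regard a network as a network on the enlarged value sets of part (b) of the theorems, by giving the new values probability zero and fixing the new local distributions arbitrarily. This changes neither $f$ nor the $\partial_i$.

**Lemma 1** *Consider a covered list of shifts, finitely many parameter vectors $\theta$ of networks on $G$ with the same value sets, and $0<\varepsilon<1$. There is a positive parameter vector $\eta$ on the enlarged value sets such that, in each network $(1-\varepsilon)\theta+\varepsilon\eta$, all $\partial_i$ are non-zero and their signs form a member of $\Sigma$.*

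**Proof.** By part (b) of the theorems, $\Pr(\mathbf e)^2\partial_i$ is a non-zero polynomial on the enlarged parameter space. It remains non-zero after the invertible affine substitution $\eta\mapsto(1-\varepsilon)\theta+\varepsilon\eta$. Choose $\eta$ outside the finitely many resulting zero sets, and apply part (a). □

Let $f(x_1,\dots,x_n)$ be the $n$-way sensitivity function obtained by applying each $s_i$ by the amount $x_i$. We consider it on any box on which all parameters are valid and $\Pr(\mathbf e)>0$. We say that it *follows* $\sigma$ if it is increasing in every $\sigma_ix_i$.

**Corollary 1** *Consider a covered list of shifts and $\sigma\in\{-1,+1\}^n$, and let networks on $G$ have arbitrary value sets.*

*(a) The sensitivity function follows $\sigma$ in every network if and only if $\Sigma=\{\sigma\}$.*

*(b) It follows $\sigma$ or $-\sigma$ in every network if and only if $\Sigma\subseteq\{\sigma,-\sigma\}$.*

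**Proof.** Part (a) and the necessity in (b) are immediate from the theorems. Suppose that $\Sigma\subseteq\{\sigma,-\sigma\}$ and that some sensitivity function follows neither vector. Then $\sigma_i\partial_i<0$ at one point of the box and $\sigma_j\partial_j>0$ at another, for some $i$ and $j$.

Connect these points by changing one coordinate at a time. Apply Lemma 1 to the $n+1$ resulting networks, with $\varepsilon$ so small that both strict inequalities persist. The first network then has pattern $-\sigma$ and the last has pattern $\sigma$. But the $k$-th step applies $s_k$ only. It preserves the sign of $\partial_k$, and hence the whole pattern, which is a contradiction. □

Theorem 1 of [2] is an instance of part (a). Parameters in its category 2a give shifts in S1, and those in categories 3a and 3b give shifts in S3 or S6, unless they are pruned. Parameters in its category 1a give shifts in S2 with $\pi\subseteq\emptyset^+$. For these, $\ell(\pi)=[\mathbf T,\emptyset]-[\mathbf T,\pi]\ge0$ by (6).

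## 4 CONSEQUENCES FOR CREDAL NETWORKS

The preprocessing step of [2] replaces individual credal sets by single distributions. We now replace a whole collection of credal sets by a list of joint choices, one for each pattern.

### 4.1 Preliminaries

A credal network $\mathbb B$ specifies a closed convex set $\mathcal M(X\mid\pi)$ for each local distribution. As in [2], it represents all Bayesian networks whose local distributions are chosen separately from these sets, and we assume that $\Pr(\mathbf e)>0$ in each of them. Let $\underline f(\mathbb B)$ and $\overline f(\mathbb B)$ be the minimum and the maximum of $f$ over these networks.

Call a credal set *ordinal* if, for every linear order $\prec$ of the values, it contains a distribution $\theta^\prec$ that minimises the probabilities of all upper sets of $\prec$ simultaneously. By summation by parts, $\theta^\prec$ minimises $\sum_v g_v\theta(v)$ whenever $g$ is increasing along $\prec$. It is the only minimiser if $g$ is strictly increasing.

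Every credal set of a binary variable is ordinal. Hence so is every credal set of a terminal variable, after the merging of Section 3.1. The credal sets of 2-monotone lower probabilities are ordinal as well [15]. They include probability intervals [4] and, in particular, contamination models.

### 4.2 Reducing the number of combinations

Select any collection of ordinal credal sets. For each of them, list one shift for every pair of values, and suppose that the resulting list is covered. Every $\sigma\in\Sigma$ then orders the values of each selected set: $w\prec_\sigma v$ if moving mass from $w$ to $v$ has positive sign. This order is linear, because $\sigma$ occurs in some network, where the derivatives have the form $g_v-g_w$.

Let $\mathbb B_\sigma$ be obtained by replacing each selected set by $\{\theta^{\prec_\sigma}\}$. Let $\mathbb B_{-\sigma}$ be obtained likewise from the reversed orders.

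**Proposition 6** *Consider a credal network $\mathbb B$ and a selection of ordinal credal sets whose list of shifts is covered. Then*

$$\underline f(\mathbb B)=\min_{\sigma\in\Sigma}\underline f(\mathbb B_\sigma)\qquad\text{and}\qquad\overline f(\mathbb B)=\max_{\sigma\in\Sigma}\overline f(\mathbb B_{-\sigma}).$$

**Proof.** We treat the minimum; the maximum is symmetric. The inequality $\le$ is clear. For the converse, fix the unselected distributions at those of a minimising network. Let $\Theta$ be the set of networks that remain. Let $\Theta_0\subseteq\Theta$ be the finite set in which every selected distribution is some $\theta^\prec$. Apply Lemma 1 to $\Theta_0$, and put $f_\varepsilon(\theta)=f((1-\varepsilon)\theta+\varepsilon\eta)$.

Consider a minimiser of $f_\varepsilon$ on $\Theta$, with value $\mu$. As a function of one selected distribution, $f_\varepsilon=A/B$ with $A$ and $B$ affine and $B>0$. The function $A-\mu B$ is non-negative on the credal set and vanishes at the current distribution. That distribution therefore minimises the linear part $\sum_vg_v\theta(v)$ of $A-\mu B$. Here $g_v-g_w$ is a positive multiple of the derivative of the shift from $w$ to $v$ in the perturbed network.

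We may thus replace the distribution by $\theta^\prec$, for an order $\prec$ that sorts $g$, and still have a minimiser. Doing so for each selected set in turn gives a minimiser in $\Theta_0$. At this minimiser, all derivatives are non-zero and have a pattern $\sigma\in\Sigma$. Each $g$ is then strictly increasing along $\prec_\sigma$, so every selected distribution equals $\theta^{\prec_\sigma}$.

Hence the minimum of $f_\varepsilon$ is attained in some $\mathbb B_\sigma$. As $\varepsilon\to0$, $f_\varepsilon$ tends to $f$ uniformly on $\Theta$, and the claim follows. □

No pattern can be omitted by a rule that uses only the graph, the query and the shifts, and that is valid for all numbers of values. Indeed, given $\sigma\in\Sigma$, take the positive network from part (b) of the theorems, and let every shift range over $[-\delta,\delta]$. For small $\delta$, this defines a credal network throughout which $\sigma_i\partial_i>0$. Its lower probability is attained only at $x=-\delta\sigma$.

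### 4.3 Special cases

Suppose that all imprecise credal sets are ordinal, and that $\mathbf U\cap\mathbf R=\emptyset$ or $|\mathbf H|=1$. All of them can then be selected, and $|\Sigma|$ Bayesian network computations give the exact lower probability. In the first case, Proposition 4 generates these networks with polynomial delay.

For plain shifts, the number of patterns is governed by the rank of the forms. An arrangement of $n'\ge1$ hyperplanes through the origin of $\mathbb R^r$ has at most $2\sum_{i<r}\binom{n'-1}{i}$ regions [6]. So if there are $n'$ distinct non-constant forms, spanning a space of dimension $r$, then

$$|\Sigma|\le2\,(n')^{r-1}.\tag{8}$$

As an example, take binary variables with arcs $H_i\to R_i$ for $i=1,\dots,k$, and $j$ observed variables that each have the parents $R_1,\dots,R_k$. Select the $j2^k$ credal sets of the observed variables. Each of their parameters can act in either direction, as is seen by making the $R_i$ noisy copies of the $H_i$ or of their negations. No graphical rule for individual parameters therefore removes any of these sets, and $2^{j2^k}$ combinations of endpoints remain.

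The shifts are in S2, and

$$\ell(r_1\cdots r_k)=y_{(\mathbf V,\emptyset)}-\sum_{i=1}^k y_{(\{H_i,R_i\},\,r_i)} .$$

Here (3) only requires these coordinates to be non-negative, so every affine function of $(r_1,\dots,r_k)$ arises. Thus $\Sigma$ corresponds exactly to the linear threshold functions of $k$ Boolean variables, with the same function for all observed variables. For $k=3$ and $j=5$, this leaves 104 of the $2^{40}$ combinations.

In general, (8) gives $|\Sigma|\le2^{k^2+1}$. The priors of the $H_i$ are in S6, and the credal sets of the $R_i$ have at most $4^k$ combinations of endpoints. Exact inference therefore takes at most $2^{(k+1)^2}$ Bayesian network computations, which is quasi-polynomial in the size of the network.

## 5 CONCLUSIONS AND FUTURE WORK

Earlier work identified individual parameters whose direction of effect follows from the graph. We determined all patterns of directions that can occur jointly, for plain shifts with arbitrary queries and for arbitrary shifts with a single hypothesis variable. The guarantees hold for all value sets, and they are exact when values may be added. For the covered shifts, they yield necessary and sufficient conditions for a sensitivity function to follow prescribed directions. For ordinal credal sets, they also yield a list of candidate combinations for credal inference.

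Two cases remain open. The first is a description of category S7 for several hypothesis variables. The second concerns prescribed value sets, for which some members of $\Sigma$ may be unattainable. Proposition 5 makes a general efficient test unlikely in both cases, but it does not settle networks in which all variables are binary. The practical benefit of combining the patterns with existing inference algorithms also remains to be studied.
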